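# On the Operator Norm Convergence of Spectral Clustering: Sharp Logarithmic Rates for Step-Function Lifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized similarity matrix of $n$ random points can be lifted to an operator on $L_2(P)$ by giving each point a cell of mass $1/n$. The lift keeps the non-zero spectrum and the clusters. We ask how close the best lift comes to the limit operator in operator norm. For atomless $P$ and bounded, non-negative similarities with degrees bounded away from zero, the worst-case distance has the exact order $(\log n)^{-1/2}$. For positive semi-definite similarities the exact order is $(\log n)^{-1}$, and it is attained by the Gaussian similarity on a sphere of dimension about $\log n$. We determine the constants in terms of the spectrum up to a factor $\sqrt2$, and we characterize the rates that one fixed example can force.

## 1 Introduction

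Spectral clustering splits a sample according to an eigenvector of its normalized similarity matrix. Von Luxburg, Bousquet and Belkin (2004) proved that this eigenvector converges to an eigenfunction of an integral operator $T$ on $L_2(P)$. In their Section 3.3 they describe the strongest improvement one could hope for: transfer the matrices to operators $S_n$ on $L_2(P)$ with the same spectra, and prove $\|S_n-T\|\to0$. They expect this to fail in general. Two questions arise:

- How small can $\|S_n-T\|$ be made if the transfer also has to preserve the clusters?
- Which similarity functions and distributions are the worst ones?

Later work mostly avoids this formulation. It uses compact convergence on the continuous functions (von Luxburg et al., 2008), or norm convergence on spaces adapted to a smooth or positive definite kernel (Rosasco et al., 2010; Pelletier and Pudlo, 2011). Dias (2026) treats spectral convergence for discontinuous kernels. García Trillos and Slepčev (2018) use transport maps to compare eigenvectors when the bandwidth shrinks.

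The closest results belong to the theory of graph limits. By the second sampling lemma (Borgs et al., 2008; Lovász, 2012), a sampled bounded kernel, written as a step function on suitable cells, is within $O((\log n)^{-1/2})$ of the kernel in cut norm. Klopp and Verzelen (2019) showed that this order is optimal. For bounded kernels the operator norm lies between the cut norm and a multiple of its square root (cf. Janson, 2013). So it already follows that norm convergence is possible, with a worst-case rate between $(\log n)^{-1/2}$ and $(\log n)^{-1/4}$. We know of no better general bound.

Our goal is to find the true rate. Let $P$ be atomless, and let the similarity be bounded and non-negative with degrees bounded away from zero. Write $\sigma_p$ for the $\ell_p$-norm of the non-trivial eigenvalues of $T$. We show that with high probability the best step-function lift has error at most

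$$(\sqrt2+o(1))\,\max\Big\{\frac{\sigma_p}{(e\,p\log n)^{1/p}},\ \frac1{\log^2 n}\Big\}.$$

One can always take $p=2$, and for positive semi-definite similarities also $p=1$. In particular, the second sampling lemma holds in operator norm with no loss in the rate. We then prove that this is essentially as far as one can go:

- For $p=1,2$, examples on spheres of growing dimension match the bound up to the factor $\sqrt2$. The lower bounds apply to every operator built on $n$ cells, and in that larger class their constants are optimal.
- For the Gaussian similarity $\exp(-\|x-y\|^2/t)$ and the uniform distribution on the unit sphere of $\mathbb R^m$, with $m$ proportional to $\log n$, the best error is asymptotic to $2n^{-1/m}/(tm)$.
- One fixed example can force a non-increasing error $a_j$ at the sample sizes $2^j$, up to a constant, if and only if $\sum a_j^2<\infty$. For positive semi-definite similarities the condition is $\sum a_j<\infty$.

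## 2 Background and notations

Let $(\mathcal X,\mathcal B,P)$ be an atomless probability space. Atoms can always be removed by passing to $\mathcal X\times[0,1]$. Let $k:\mathcal X\times\mathcal X\to[0,1]$ be symmetric and measurable. We call $(k,P)$ *admissible* if $d(x):=\int k(x,y)dP(y)\ge l>0$ for all $x$, and we assume this throughout.

The points $X_1,\dots,X_n$ are iid with law $P$. Their empirical distribution is $P_n$, and $d_n(x):=\int k(x,y)dP_n(y)$. Put

$$h(x,y):=\frac{k(x,y)}{\sqrt{d(x)d(y)}},\qquad h_n(x,y):=\frac{k(x,y)}{\sqrt{d_n(x)d_n(y)}},$$

with $h_n:=0$ where a degree vanishes. Let $T$ be the integral operator with kernel $h$ on $L_2(P)$. Let $T_n'$ be the one with kernel $h_n$ on $L_2(P_n)\cong\mathbb R^n$. This is the normalized similarity matrix, and $I-T_n'$ is the normalized Laplacian.

We have $0\le h\le1/l$ and $\|T\|=1$. We order the non-zero eigenvalues of $T$ as $1=\lambda_1\ge|\lambda_2|\ge\dots$, with orthonormal eigenfunctions $\Phi_j=\lambda_j^{-1}T\Phi_j$. Thus $|\Phi_j|\le 1/(l|\lambda_j|)$. Set

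$$\sigma_p:=\Big(\sum_{j\ge2}|\lambda_j|^p\Big)^{1/p}.$$

Then $\sigma_2^2\le\iint h^2\le1/l$. We write $L:=\log n$ for the natural logarithm. Unspecified constants may depend on $l$ and on fixed parameters such as $\delta$, but not otherwise on $(k,P)$.

**Proposition 1 (Standard tools).**

1. **Traces:** *Let $g$ be a symmetric measurable kernel with $|g|\le M$, let $\nu$ be a probability measure, and let $G_\nu$ be the integral operator of $g$ on $L_2(\nu)$. For an integer $q\ge1$,*
$$F(\nu):=\int g(z_1,z_2)g(z_2,z_3)\cdots g(z_{2q},z_1)\,d\nu^{\otimes 2q}=\operatorname{tr}G_\nu^{2q}.$$
*Hence $\|G_\nu\|^{2q}\le F(\nu)\le M^2\|G_\nu\|^{2q-2}$ and $|F(\nu)-F(\nu')|\le2qM^{2q}\|\nu-\nu'\|_1$.*

2. **Bounded differences** (McDiarmid, 1989)**:** *If changing one $X_i$ changes $Z$ by at most $c/n$, then $|Z-EZ|\le c\sqrt{2L/n}$ with probability at least $1-2n^{-4}$.*

3. **Positive semi-definite similarities:** *If all Gram matrices of $k$ are positive semi-definite, then $T\ge0$ and $\operatorname{tr}T\le\sup_xh(x,x)\le1/l$.*

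4. **Soft covering** (Wyner, 1975; Cuff, 2013)**:** *Let $(A,B)$ have density $\psi$ with respect to the product of its marginals, and let $A_1,\dots,A_n$ be iid copies of $A$. For every $N>0$,*
$$E\int\Big|\frac1n\sum_i\psi(A_i,b)-1\Big|\,dP_B(b)\le\sqrt{N/n}+2\operatorname{Prob}(\psi(A,B)>N).$$

5. **Spheres** (cf. Dai and Xu, 2013)**:** *Let $\tau$ be a coordinate of a uniform point on $S^{m-1}$, $m\ge2$. Then $E\tau^2=1/m$, $E\tau^4\le3/m^2$, $Ee^{\beta\tau}\le e^{\beta^2/(2m)}$, and*
$$c\,m^{-1/2}u^{(m-1)/2}\le\operatorname{Prob}(1-\tau^2\le u)\le u^{(m-1)/2}\qquad(0\le u\le1).$$
*A kernel $f(\langle x,y\rangle)$ acts as a scalar on the spherical harmonics of each degree. On linear functions the scalar is $E[\tau f(\tau)]$. The harmonics of each positive degree have dimension at least $m$.*

Item 3 follows by Fatou's lemma from the convergence of the spectra of kernel matrices (Koltchinskii and Giné, 2000). For item 4, bound the contribution of $\psi1_{\psi\le N}$ by its variance and the rest by twice its mean. The probability bounds in item 5 hold because $1-\tau^2$ has the law $\mathrm{Beta}(\frac{m-1}2,\frac12)$.

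We record two consequences. First, apply item 2 to $d_n(X_i)$ conditionally on $X_i$, as in Propositions 2 and 3 of von Luxburg et al. (2004). For large $n$, with probability at least $1-2n^{-3}$,

$$\max_{i,j}|h_n(X_i,X_j)-h(X_i,X_j)|\le C\sqrt{L/n}.\tag{1}$$

Second, let $\nu_n=\frac1n\sum_i\nu_{X_i}$ be an average of iid random probability measures with mean $\nu$. Expand $F(\nu_n)$ as an average over $2q$-tuples of indices. Tuples of distinct indices have expectation $F(\nu)$, and the others form a fraction of at most $2q^2/n$. By items 1 and 2, with probability at least $1-2n^{-4}$,

$$F(\nu_n)\le F(\nu)+Cq^2M^{2q}\sqrt{L/n}.\tag{2}$$

## 3 Convergence of the lifted operators

In this section we prove the upper bound against which the examples will be measured.

### 3.1 Definition of the lifts

Preserving the spectrum alone is too weak a requirement. One could attach the empirical eigenvalues to the true eigenfunctions and learn nothing about the clustering. We therefore transfer the eigenvectors as well.

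An *equipartition* is a measurable partition $A_1,\dots,A_n$ of $\mathcal X$ with $P(A_i)=1/n$. It defines an isometry $J:L_2(P_n)\to L_2(P)$ by $Jv:=\sum_iv_i1_{A_i}$, and the *lift*

$$S_n:=JT_n'J^*,\qquad\text{with kernel }h_n(X_i,X_j)\text{ on }A_i\times A_j.$$

The operators $S_n$ and $T_n'$ have the same non-zero eigenvalues. The map $J$ sends eigenvectors to eigenfunctions and commutes with thresholding. We study

$$\rho_n:=\inf\|S_n-T\|,$$

where the infimum runs over all equipartitions, for the given sample.

More generally, an *$n$-cell operator* is a bounded operator on $L_2(P)$ whose range lies in the span of $n$ functions with disjoint supports. All lifts are of this kind, and so are nearest neighbor extensions. So is $JT_n'J^*$ for every positivity preserving isometry $J$, since orthogonal non-negative functions have disjoint supports.

The rate will depend only on the spectrum. Put $H(\varepsilon):=\sum_j\log_+(|\lambda_j|/\varepsilon)$ and

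$$\varepsilon_n:=\min\{\varepsilon\ge L^{-2};\ H(\varepsilon)\le L\}=\max\Big\{L^{-2},\ \sup_r\Big(\frac{|\lambda_1\cdots\lambda_r|}{n}\Big)^{1/r}\Big\}.$$

Up to a constant factor, the inner supremum is the $n$-th entropy number of $T$ (Gordon et al., 1987).

The proof has two steps. We first describe a point $X$ by a random message that carries less than $\log n$ units of information and predicts every $Tf(X)$ well. We then match the points of $\mathcal X$ to sample points that could have sent the same message.

### 3.2 A short description of a data point

The construction adapts the Gaussian test channel of rate distortion theory, which is known to work for non-Gaussian sources too (cf. Lapidoth, 1997). We scale the noise separately in each band of eigenvalues. This controls the information for every $x$, and not only on average.

**Proposition 2 (Noisy description).** *Let $0<\delta<1$ and $n\ge n_0(l,\delta)$. There is a pair $(X,Y)$ with $X\sim P$, having a density $\psi$ with respect to the product of its marginals, such that*

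*(a) $E\operatorname{Var}(Tf(X)\mid Y)\le(1+\delta)^5\varepsilon_n^2\|f\|^2$ for all $f\in L_2(P)$;*

*(b) $\operatorname{Prob}\big(\psi(X,Y)>ne^{-2\sqrt L}\big)\le e^{-\sqrt L}$.*

*Proof.* Let $\varepsilon:=(1+\delta)\varepsilon_n$. For integers $b\ge1$ define the bands

$$I_b:=\{j;\ (1+\delta)^b<|\lambda_j|/\varepsilon\le(1+\delta)^{b+1}\}.$$

Let $I$ be their union and $r:=|I|$. Put $D_j:=(1+\delta)^{-2b}$ for $j\in I_b$, and $D_j:=1$ for $j\notin I$. Then

$$\lambda_j^2D_j\le(1+\delta)^4\varepsilon_n^2\quad\text{for all }j.\tag{3}$$

The number $R:=\frac12\sum_j\log(1/D_j)$ is at most $\sum_{j\in I}\log(|\lambda_j|/\varepsilon)$. From $H(\varepsilon_n)\le L$ we get $R\le L-r\log(1+\delta)$. From $\varepsilon\ge L^{-2}$ we get $R\le2r\log L$. Together these give

$$r\le CL,\qquad R\le L-cL/\log L.\tag{4}$$

For $j\in I_b$, let $v_j(x)$ be the smallest positive multiple of $\delta$ that is at least $|I_b|^{-1}\sum_{i\in I_b}\Phi_i(x)^2$. It depends on $j$ only through $b$, and $Ev_j(X)\le1+\delta$. There are $O(\log L)$ non-empty bands, and $\Phi_i^2\le L^4/l^2$ for $i\in I$. Hence the vector $v(x)$ takes $V\le\exp(C\log^2L)$ values. With iid standard normal variables $Z_j$ independent of $X$, let $Y$ consist of $v(X)$ and

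$$Y_j:=\sqrt{1-D_j}\,\Phi_j(X)+\sqrt{D_jv_j(X)}\,Z_j\qquad(j\in I).$$

To prove (a), predict $\Phi_j(X)$ by $\sqrt{1-D_j}\,Y_j$ for $j\in I$, and by $0$ otherwise. The errors are

$$\zeta_j=D_j\Phi_j(X)-\sqrt{D_j(1-D_j)v_j(X)}\,Z_j,$$

where the second term is absent for $j\notin I$. They are pairwise orthogonal, and $E\zeta_j^2\le(1+\delta)D_j$. The resulting prediction of $Tf=\sum_j\lambda_j\langle f,\Phi_j\rangle\Phi_j$ has mean square error $\sum_j\lambda_j^2\langle f,\Phi_j\rangle^2E\zeta_j^2$. Now (3) gives (a).

Statement (b) is trivial if $r=0$, so assume $r\ge1$. Let $W(y|x)$ be the conditional density of $Y$ and $W_P(y)$ its marginal density, so that $\psi=W/W_P$. Let $W_0$ be the density under which $v$ is uniform on its $V$ values and, given $v$, the $Y_j$ are independent $N(0,v_j)$. Put $a_j:=(1-D_j)/2$ and $c_j:=\Phi_j(X)\sqrt{D_j(1-D_j)/v_j(X)}$. Then

$$\log\frac{W(Y|X)}{W_0(Y)}=\log V+R+\sum_{j\in I}\Big(a_j\frac{\Phi_j(X)^2}{v_j(X)}-a_jZ_j^2+c_jZ_j\Big).$$

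On each band $a_j$ is constant and $\sum_{j\in I_b}\Phi_j^2/v_j\le|I_b|$. Hence the last sum is at most

$$G:=\sum_{j\in I}(a_j-a_jZ_j^2+c_jZ_j),$$

and both $\sum a_j^2$ and $\sum c_j^2$ are at most $r/4$. For $u,a\ge0$ we have

$$Ee^{u(a-aZ^2+cZ)}=\frac{e^{ua}}{\sqrt{1+2ua}}\exp\Big(\frac{u^2c^2}{2+4ua}\Big)\le e^{u^2(a^2+c^2/2)}.$$

Therefore $\operatorname{Prob}(G>z)\le e^{-z^2/(2r)}$ for $z>0$. By (4),

$$\operatorname{Prob}\big(W/W_0>ne^{-4\sqrt L}\big)\le\exp(-cL/\log^2L).$$

By Markov's inequality, $W_0(Y)/W_P(Y)>e^{2\sqrt L}$ has probability at most $e^{-2\sqrt L}$. These two bounds give (b). ∎

### 3.3 From couplings to lifts

The first statement is a familiar rounding step from optimal transport (cf. Altschuler et al., 2017).

**Proposition 3 (Rounding).** *Let $w_1,\dots,w_n\ge0$ satisfy $\int w_i\,dP=1/n$, and put $\eta:=\|\sum_iw_i-1\|_{L_1(P)}$. For every finite partition $\mathcal Q$ of $\mathcal X$ there is an equipartition with*

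$$\sum_{Q\in\mathcal Q}\sum_i\Big|P(Q\cap A_i)-\int_Qw_i\,dP\Big|\le\eta.$$

*Proof.* The table $(\int_Qw_i\,dP)_{Q,i}$ has column sums $1/n$. Scale down every row whose sum exceeds $P(Q)$ until its sum is $P(Q)$. This removes a total mass $\mu\le\eta/2$. The row deficits $\alpha_Q$ and the column deficits $\beta_i$ are now non-negative, and both sum to $\mu$. If $\mu>0$, add $\alpha_Q\beta_i/\mu$ to each entry. The new table has row sums $P(Q)$ and column sums $1/n$. As $P$ is atomless, each $Q$ can be split into pieces with the masses in its row. ∎

A *self-coupling* is a symmetric probability measure $\pi$ on $\mathcal X\times\mathcal X$ with marginals $P$. Let $\Delta_\pi$ be the integral operator on $L_2(\pi)$ with kernel

$$g\big((x,x'),(y,y')\big):=h(x,y)-h(x',y').$$

Define $U_\pm:L_2(P)\to L_2(\pi)$ by $U_\pm f(x,x'):=f(x)\pm f(x')$. Then $\Delta_\pi=\frac12(U_+TU_-^*+U_-TU_+^*)$. The ranges of $U_+$ and $U_-$ are orthogonal because $\pi$ is symmetric. Hence

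$$\|\Delta_\pi\|=\tfrac12\|U_+TU_-^*\|\le\|U_-T\|.\tag{5}$$

**Proposition 4 (A spread-out coupling yields a lift).** *Let $\delta>0$ and $n\ge n_0(l,\delta)$. Let $\pi$ be a self-coupling whose density $\varphi$ with respect to $P\otimes P$ satisfies*

$$E\Big\|\frac1n\sum_i\varphi(\cdot,X_i)-1\Big\|_{L_1(P)}\le3e^{-\sqrt L}.\tag{6}$$

*Then $\rho_n\le(1+\delta)\max\{\|\Delta_\pi\|,L^{-2}\}$ on an event of probability at least $1-n^{-2}$.*

*Proof.* We use Proposition 1.1 with the kernel $g$, with $M=1/l$, and with $q:=\lceil L^{1/4}\rceil$. Put $w_i:=\varphi(\cdot,X_i)/n$ and $\nu_n:=\sum_i(w_iP)\otimes\delta_{X_i}$. This is an average of iid probability measures with mean $\pi$. With probability at least $1-n^{-2}$, the estimates (1) and (2) hold, and $\eta:=\|\sum_iw_i-1\|_1\le4e^{-\sqrt L}$ by bounded differences. Fix such a sample.

For an equipartition put $\nu_A:=\sum_i(1_{A_i}P)\otimes\delta_{X_i}$. Approximate $h$ in $L_2(P\otimes P)$ by a symmetric $h_0$ with values in $[0,1/l]$ that is constant on the rectangles of a finite partition $\mathcal Q$. Let $F_0$ be defined like $F$, with the kernel $h_0(x,y)-h(x',y')$.

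The first marginal of $\nu_A$ is $P$, and that of $\nu_n$ is absolutely continuous with respect to $P$. So we can choose $h_0$ such that $|F-F_0|\le e^{-\sqrt L}$ at $\nu_n$ and at every $\nu_A$. On these measures $F_0$ depends only on the tables of Proposition 3. For the equipartition given there, we obtain $|F_0(\nu_A)-F_0(\nu_n)|\le2ql^{-2q}\eta$. Altogether,

$$F(\nu_A)\le F(\pi)+Cq^2l^{-2q}e^{-\sqrt L}.$$

Let $\tilde S$ have the kernel $h(X_i,X_j)$ on $A_i\times A_j$. A change of variables gives $F(\nu_A)=\operatorname{tr}(T-\tilde S)^{2q}$. With $\gamma:=\max\{\|\Delta_\pi\|,L^{-2}\}$ we conclude

$$\|T-\tilde S\|\le\gamma\,(L^2/l)^{1/q}+l^{-1}\big(Cq^2e^{-\sqrt L}\big)^{1/(2q)}=(1+o(1))\gamma+o(L^{-2}).$$

Finally, $\|S_n-\tilde S\|\le C\sqrt{L/n}$ by (1). ∎

### 3.4 Convergence in operator norm

**Theorem 5 (Upper bound in terms of the spectrum).** *Let $(k,P)$ be admissible, $\delta>0$, and $n\ge n_0(l,\delta)$.*

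1. *With probability at least $1-n^{-2}$ we have $\rho_n\le(\sqrt2+\delta)\,\varepsilon_n$.*
2. *There is an $n$-cell operator $S$ with $\|S-T\|\le(1+\delta)\,\varepsilon_n$.*

*Proof.* As $\delta$ is arbitrary, fixed powers of $1+\delta$ are harmless. Take $(X,Y)$ from Proposition 2.

For part 1, let $X'$ be a conditionally independent copy of $X$ given $Y$. The law $\pi$ of $(X,X')$ is the self-coupling with density $\varphi(x,x')=\int\psi(x,y)\psi(x',y)dP_Y(y)$. We have

$$\frac1n\sum_i\varphi(x,X_i)-1=\int\psi(x,y)\Big(\frac1n\sum_i\psi(X_i,y)-1\Big)dP_Y(y).$$

Integrate the absolute value over $x$. Soft covering with $N=ne^{-2\sqrt L}$ and Proposition 2(b) then give (6). Moreover,

$$\|U_-Tf\|^2=E\big(Tf(X)-Tf(X')\big)^2=2E\operatorname{Var}(Tf(X)\mid Y).$$

By (5) and Proposition 2(a), $\|\Delta_\pi\|\le\sqrt2(1+\delta)^{5/2}\varepsilon_n$. Proposition 4 now proves part 1.

For part 2, draw iid copies $Y^1,\dots,Y^n$ of $Y$ and put $w_i:=\psi(\cdot,Y^i)/n$. Define

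$$r(x,y):=h(x,\cdot)-E[h(X,\cdot)\mid Y=y],\qquad\Gamma(w):=\sum_i\int r(x,Y^i)\otimes r(x,Y^i)\,w_i(x)\,dP(x).$$

The operator $\Gamma(w)$ is an average of iid operators of Hilbert–Schmidt norm at most $l^{-2}$. Its expected distance from its mean is therefore at most $l^{-2}n^{-1/2}$. The quadratic form of the mean is $E\operatorname{Var}(Tf(X)\mid Y)$. By Proposition 2 and soft covering with the roles exchanged, some realization satisfies both

$$\|\Gamma(w)\|\le(1+\delta)^5\varepsilon_n^2+Ce^{-\sqrt L}\quad\text{and}\quad\Big\|\sum_iw_i-1\Big\|_1\le Ce^{-\sqrt L}.$$

As in Proposition 4, approximate the term $h(x,\cdot)$ of $r$ by $h_0(x,\cdot)$ and apply Proposition 3. This replaces $(w_i)$ by the indicators of an equipartition and changes $\Gamma$ by $O(e^{-\sqrt L})=o(\varepsilon_n^2)$. Let $\Pi$ be the orthogonal projection onto the step functions of this partition. Then

$$\|Tf-\Pi Tf\|^2\le\sum_i\int_{A_i}\big(Tf(x)-E[Tf(X)\mid Y=Y^i]\big)^2dP(x)=\big\langle\Gamma((1_{A_i})_i)f,f\big\rangle.$$

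So we can take $S=\Pi T$. ∎

**Corollary 6 (Logarithmic rates).** *Let $(k,P)$ be admissible. Let $p=2$, or let $p=1$ and $k$ be positive semi-definite. Then, uniformly in $(k,P)$,*

$$\varepsilon_n\le\max\Big\{(1+o(1))\frac{\sigma_p}{(epL)^{1/p}},\ L^{-2}\Big\}.\tag{7}$$

*Almost surely, $\rho_n=O(L^{-1/p})$ and $\sum_j\rho_{2^j}^p<\infty$.*

*Proof.* If $\varepsilon_n>L^{-2}$, then $H(\varepsilon_n)=L$. Since $\log_+u\le u^p/(ep)$, this gives $L\le2\log L+\sigma_p^p/(ep\,\varepsilon_n^p)$, which proves (7).

Among the indices $j$ with $\varepsilon_{2^j}>(j\log2)^{-2}$, at most $H(\varepsilon)/\log2$ satisfy $\varepsilon_{2^j}>\varepsilon$. These indices contribute to $\sum_j\varepsilon_{2^j}^p$ at most

$$\frac1{\log2}\int_0^\infty p\,\varepsilon^{p-1}H(\varepsilon)\,d\varepsilon=\frac{1+\sigma_p^p}{p\log2}<\infty.$$

The other indices contribute a finite amount as well. Theorem 5 and the Borel–Cantelli lemma finish the proof. ∎

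Apart from (1), the arguments used only that $h$ is symmetric, $0\le h\le1/l$ and $\|T\|\le1$. They therefore apply to the sampled matrix of any graphon $h:[0,1]^2\to[0,1]$, without normalization. There $\sigma_2^2\le\iint h-(\iint h)^2\le1/4$. So the second sampling lemma holds in operator norm with the bound

$$\frac{1+o(1)}{2\sqrt{e\log n}}.$$

For positive semi-definite graphons the bound is $(\sqrt2+o(1))/(e\log n)$.

## 4 Lower bounds on spheres

We now show that these rates cannot be improved. High-dimensional spheres were used as hard cases for weak regularity by Lovász and Szegedy (2007). Here they also give the constants, through a classical covering estimate. Put

$$\kappa=\kappa(m,n):=\frac{m-1}{m+1}\,n^{-2/(m-1)}.$$

Let $\xi$ be uniform on $S^{m-1}$ and let $u_1,\dots,u_n$ be unit vectors. Proposition 1.5 and the union bound give

$$1-E\max_i\langle\xi,u_i\rangle^2\ \ge\ \int_0^{n^{-2/(m-1)}}\big(1-nu^{(m-1)/2}\big)\,du=\kappa.\tag{8}$$

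**Proposition 7 (A spherical eigenspace needs many cells).** *Suppose that $\xi:\mathcal X\to S^{m-1}$ is uniformly distributed under $P$, and that its coordinates are eigenfunctions of $T$ with eigenvalue $\lambda>0$. Then every $n$-cell operator $S$ satisfies $\|S-T\|\ge\lambda\sqrt\kappa$.*

*Proof.* Let the range of $S$ lie in the span of unit vectors $g_1,\dots,g_n$ with disjoint supports $A_i$, and let $\Pi$ be the orthogonal projection onto this span. Then $\|S-T\|\ge\|(I-\Pi)T\|$. Averaging over the $m$ orthonormal functions $\sqrt m\,\xi_j$ gives

$$\|(I-\Pi)T\|^2\ge\lambda^2\Big(1-\sum_i\|E[\xi g_i]\|^2\Big).$$

Let $u_i$ be a unit vector in the direction of $E[\xi g_i]$. By Cauchy–Schwarz, $\|E[\xi g_i]\|^2\le E[\langle\xi,u_i\rangle^21_{A_i}]$. Sum over $i$ and apply (8). ∎

We apply this to three similarities on $S^{m-1}$ with the uniform distribution. All three have constant degree, bounded below independently of $m$. In each case $\lambda$ denotes the eigenvalue of the linear functions.

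**Linear similarity.** For $k=\frac12(1+\langle x,y\rangle)$ we have $\lambda=1/m$ and $\sigma_1=1$.

**Gaussian similarity.** Let $k=\exp(-\|x-y\|^2/t)$ and $\beta:=2/t$. Then $h=e^{\beta\langle x,y\rangle}/Ee^{\beta\tau}$, and

$$\lambda=\frac{E[\tau\sinh\beta\tau]}{Ee^{\beta\tau}}\ge\frac\beta m\,e^{-\beta^2/(2m)}.\tag{9}$$

For fixed $\beta$ we have $\lambda=\beta/m+O(m^{-2})$. The $L_2$-distance of $h$ from the affine functions of $\langle x,y\rangle$ is $O(1/m)$. Every eigenvalue of degree at least two has multiplicity at least $m$, so all of them are $O(m^{-3/2})$.

**Sine similarity.** Let $k=\frac12\big(1+\sin(s\sqrt m\langle x,y\rangle)\big)$ with $0<s\le1/2$. Then $d=1/2$ and $\sigma_2\le s$. From $u\sin u\ge u^2-u^4/6$ we get

$$\lambda=E[\tau\sin(s\sqrt m\,\tau)]\ge\frac{s}{\sqrt m}\Big(1-\frac{s^2}2\Big).\tag{10}$$

Any other non-trivial eigenvalue $\mu$ satisfies $m\mu^2\le s^2-m\lambda^2\le s^4$, so $|\mu|\le\lambda$.

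**Theorem 8 (The rates are optimal).** *Fix $t$ and $s$. As $n\to\infty$, the following bounds hold for all $n$-cell operators $S$, and hence for all lifts of all samples.*

1. *For the linear similarity with $m=\lceil L\rceil$: $\ \|S-T\|\ge(1-o(1))\,\sigma_1/(eL)$.*
2. *For the Gaussian similarity with $m=\lceil L\rceil$: $\ \|S-T\|\ge(1-o(1))\,2/(etL)$.*
3. *For the sine similarity with $m=\lceil2L\rceil$: $\ \|S-T\|\ge(1-s^2/2-o(1))\,s/\sqrt{2eL}$, where $s\ge\sigma_2$.*

*Proof.* We have $\kappa\to e^{-2}$ in the first two cases and $\kappa\to e^{-1}$ in the third. Insert the values of $\lambda$ into Proposition 7. ∎

Compare this with Theorem 5 and (7), taking $s$ small when $p=2$. For $p=1,2$, the best universal constant in front of $\sigma_p(\log n)^{-1/p}$ is exactly $(ep)^{-1/p}$ for $n$-cell operators. For lifts it lies between this number and $\sqrt2$ times it. For the Gaussian similarity we can remove the factor $\sqrt2$.

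**Theorem 9 (Exact error for the Gaussian similarity).** *Consider the Gaussian similarity with fixed $t$ and the uniform distribution on $S^{m-1}$. If $(\log n)/m\to R\in(0,\infty)$, then*

$$m\,\rho_n\to\frac2t\,e^{-R}\quad\text{in probability.}$$

*Proof.* The lower bound is Proposition 7. For the upper bound fix $0<\delta<R$, and define $\theta\in(0,\pi/2)$ by $\sin\theta=e^{-R+\delta}$. Let $\pi$ be the self-coupling in which $X'$ is uniform on the cap of angle $\theta$ around $X$. By Proposition 1.5 its density is at most $C\sqrt m\,e^{(R-\delta)m}\le n^{1-c}$ for large $n$. Soft covering therefore gives (6).

The density of $\pi$ is a function of $\langle x,x'\rangle$. It acts on the harmonics of degree $j$ by a scalar $c_j\in[-1,1]$, with $c_0=1$ and $c_1\ge\cos\theta$. On these harmonics $U_\pm^*U_\pm=2(1\pm c_j)$, and $T$ is a scalar $\mu_j$. By (5),

$$\|\Delta_\pi\|=\sup_j|\mu_j|\sqrt{1-c_j^2}\le\max\{\lambda\sin\theta,\ Cm^{-3/2}\}.$$

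Apply Proposition 4 and let $\delta\to0$. ∎

One might try to escape these bounds by replacing the cells with overlapping non-negative weights, even at the price of changing the spectrum. The order of the error does not improve.

**Theorem 10 (Smoothing does not help).** *Take the second or third example of Theorem 8. With probability tending to one, every positivity preserving $J:L_2(P_n)\to L_2(P)$ with $\|J\|\le1$ satisfies*

$$\|JT_n'J^*-T\|\ge(\kappa/2-o(1))\,\lambda.$$

*The right side has order $1/\log n$ and $1/\sqrt{\log n}$, respectively.*

*Proof.* Let $\mu_n$ be the second largest absolute eigenvalue of $T_n'$, and let $q=\lceil L^{1/4}\rceil$. Apply (2) to the kernel $h$ and the measure $P_n$, and then use (1). Both $T$ and $T_n'$ have top eigenvalue $1$. So with probability tending to one,

$$\mu_n^{2q}\le\operatorname{tr}(T_n')^{2q}-1\le\lambda^{2q-2}\sigma_2^2+C^qn^{-1/3}.$$

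Since $\lambda\ge c/L$, this gives $\mu_n\le(1+o(1))\lambda$.

Let $g_i\ge0$ be the images under $J$ of the normalized coordinate vectors, and let $u_i$ be a unit vector in the direction of $E[Xg_i]$. By Cauchy–Schwarz, $\|E[Xg_i]\|^2\le E[g_i]\,E[\langle X,u_i\rangle^2g_i]$. The function $\sum_iE[g_i]\,g_i=JJ^*1$ has norm at most one. With (8) we obtain

$$\sum_i\|E[Xg_i]\|^2\le E\big[\max_i\langle X,u_i\rangle^2\cdot JJ^*1\big]\le\sqrt{1-\kappa}.$$

Thus $\sum_j\|J^*f_j\|^2\le m\sqrt{1-\kappa}$ for every orthonormal basis $f_1,\dots,f_m$ of the linear functions. Choose this basis with $f_1,\dots,f_{m-1}$ orthogonal to $Jv$, where $v$ is the top eigenvector of $T_n'$. Then $\langle JT_n'J^*f_j,f_j\rangle\le\mu_n\|J^*f_j\|^2$ for $j<m$. Summing over these $j$ gives

$$(m-1)\big(\lambda-\|JT_n'J^*-T\|\big)\le\mu_n\,m\sqrt{1-\kappa}.$$

The claim follows from $1-\sqrt{1-\kappa}\ge\kappa/2$. ∎

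## 5 Lower bounds for a fixed similarity function

The examples above change with $n$, whereas a consistency theorem concerns one pair $(k,P)$. In that setting the possible lower bounds can be described completely.

**Theorem 11 (Rates that one example can force).** *Let $p\in\{1,2\}$ and let $(a_j)_{j\ge1}$ be positive and non-increasing. Consider admissible pairs, with $k$ positive semi-definite if $p=1$. The following are equivalent:*

1. *$\sum_ja_j^p<\infty$.*
2. *For some pair and some $c>0$, we have $\|S-T\|\ge c\,a_j$ for all $j$ and all $n$-cell operators $S$ with $n\le2^j$.*
3. *For some pair, $\liminf_j\rho_{2^j}/a_j>0$ almost surely.*

*In statement 2 the second largest eigenvalue of $T$ can be taken positive and simple. For $p=1$ one can moreover take $k(x,y)=\exp(-\|x-y\|^2)$ on a compact subset of a Hilbert space.*

*Proof.* Statement 2 implies 3 because lifts are $n$-cell operators. Statement 3 implies 1 by Corollary 6. Now assume 1.

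For $i\ge1$ put $m_i:=2^i+1$ and $\alpha_i:=a_{2^{i-1}}$. By Cauchy condensation, $\sum_im_i\alpha_i^p<\infty$. After rescaling $(a_j)$ we may assume that this sum is at most $1/4$. Let

$$\mathcal X:=\{-1,1\}\times\prod_{i\ge1}S^{m_i-1}$$

carry the product of the uniform distributions, and write $x=(x_0,x_1,\dots)$.

*The case $p=1$.* Put $\beta_0:=1$ and $\beta_i:=m_i\alpha_i$. The map $x\mapsto(\sqrt{\beta_i/2}\,x_i)_{i\ge0}$ embeds $\mathcal X$ as a compact subset of $\ell_2$. The Gaussian similarity becomes

$$k(x,y)=\prod_{i\ge0}\exp\big(\beta_i(\langle x_i,y_i\rangle-1)\big)\ge e^{-5/2}.$$

The degree is constant and $h$ factorizes. By (9), the coordinates of $x_i$, $i\ge1$, are eigenfunctions with a common eigenvalue of at least $\alpha_i/2$.

*The case $p=2$.* Put $s_i:=\sqrt{m_i}\,\alpha_i$ and

$$k(x,y):=\tfrac12e^{x_0y_0-1}\Big(1+\sin\sum_{i\ge1}s_i\sqrt{m_i}\langle x_i,y_i\rangle\Big),$$

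where the sine is read as $0$ if the series diverges. For fixed $x$ the terms of the series are independent and symmetric, with total variance at most $1/4$. So the series converges almost surely, and the degree is a positive constant.

Split off the $i$-th term with the addition formula for the sine. The sum of the remaining terms has expected sine $0$ and expected cosine at least $7/8$, independently of $x$. By (10), the coordinates of $x_i$ are again eigenfunctions with a common eigenvalue of at least $(7/8)^2\alpha_i\ge\alpha_i/2$.

*Conclusion in both cases.* Given $j$, choose $i$ with $2^{i-1}\le j<2^i$. For $n\le2^j$ we have $\kappa(m_i,n)\ge1/8$. Proposition 7 gives $\|S-T\|\ge\alpha_i/6\ge a_j/6$.

Finally, $T=T_0\otimes T_1$, where $T_0$ acts on $x_0$ and has the eigenvalues $1$ and $\tanh1>3/4$. The non-trivial eigenvalues of $T_1$ have absolute value at most $1/2$. For $p=1$ this follows from $\operatorname{tr}T_1\le e^{1/4}$, and for $p=2$ from the $L_2$-norm of the sine term. Hence the second largest eigenvalue of $T$ is $\tanh 1$. It is simple, with eigenfunction $x_0$. ∎

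## 6 Discussion

For admissible pairs, the convergence theorem of von Luxburg et al. (2004) can be strengthened to operator norm convergence of step-function lifts. Their Glivenko–Cantelli objection does not apply, because a lift averages the test function over cells and evaluates only the kernel at the sample. The price is high, however. In the worst case, accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-2}))$ points, or $\exp(\Theta(\varepsilon^{-1}))$ points for positive semi-definite similarities.

This slowness concerns the whole operator and not the clustering. The examples of Theorem 11 satisfy all assumptions of the original theorem. Hoeffding's inequality and (1) show that $x_0$ solves the empirical eigenvalue equation up to $O(\sqrt{\log n/n})$, and the other eigenvalues stay away from $\tanh1$. So the second eigenvector converges at least at that rate on the sample. Yet for a suitable Gaussian example, every lift stays at distance at least $c/(\log n\,(\log\log n)^2)$ from $T$ for all large $n$.

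Theorem 5.2 and Theorem 8 can also be read as a weak regularity lemma in operator norm, with the optimal constant in the exponent in terms of $\sigma_p$. For the cut norm, the order $\exp(\Theta(\varepsilon^{-2}))$ of the number of cells is due to Frieze and Kannan (1999) and Conlon and Fox (2012).

Our lower bounds need growing or infinite dimension to be logarithmic. They cover $n$-cell operators and, in Theorem 10, positive contractions, but not extensions with signed weights. The main question we leave open is the factor $\sqrt2$. It arises because resampling from a posterior doubles the mean square error, an effect known in lossy compression (cf. Blau and Michaeli, 2019). Theorem 9 avoids it by using the symmetry of the sphere, and we do not know whether it can always be avoided.
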